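# Prescribing the Cost of Small Strokes for Constrained Driftless Swimmers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distance-cost function $\Phi$ of a driftless swimmer gives the least length of a stroke producing a given displacement. Chambrion, Giraldi and Munnier proved that, for a controllable analytic swimmer, $\Phi$ is uniformly continuous, and that it increases for small displacements if the shape changes are unconstrained. We study how much more can be said when constraints are allowed. One always has $\Phi(R^k)=Rf(R)$ on $[0,1]$, with an integer $k\ge2$ and a positive Hölder function $f$. Conversely, let $f$ be positive, Hölder, and computable in linear space and subexponential time. Then for every large odd $k$ this identity holds exactly, for small $R$, for some swimmer with polynomial data. The computability assumption cannot be dropped, even for $f$ of class $C^\infty$. In particular, the cost of small strokes can be nowhere monotone and nowhere differentiable. The swimmers constructed are abstract ones, of large dimension.

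## 1 Introduction

### 1.1 The cost of a stroke

In a Stokes flow or a potential flow, the velocity of a swimmer depends linearly on the rate of change of its shape. Chambrion, Giraldi and Munnier [9] based on this fact a geometric framework for stroke optimization. Its two value functions are the least cost $\Phi(\delta)$ of a displacement $\delta$ and the largest displacement $\Psi(l)$ available at cost $l$.

They prove that $\Phi$ is even and uniformly continuous, and that $\Psi$ is increasing and right continuous [9, Theorem 2.8]. For unconstrained swimmers, $\Phi$ increases on some interval $[0,\varepsilon)$ [9, Theorem 2.9]. A numerical test on a shape manifold with a hole shows a loss of monotonicity of $\Phi$ and a jump of $\Psi$.

For small $\delta$, the function $\Phi$ is the restriction to a line of an analytic sub-Riemannian distance. Such a distance is smooth on an open dense set [1], but that set may miss the line. Under conditions on abnormal minimizers, the distance is subanalytic [3] and Lipschitz [14] away from the base point. Without such conditions subanalyticity can fail [2, 6].

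Polynomial structures with nonsmooth minimizers were found recently [10, 15, 8]. These examples concern the regularity of a minimizing curve. We know of no result in the literature that prescribes the distance itself along a segment, or makes it nowhere differentiable there.

### 1.2 Contribution

We treat the inverse problem: which functions are the cost of small strokes? The results are the following.

- Every swimmer has an integer *order* $k\ge2$ and a positive Hölder *profile* $f$, such that $\Phi(R^k)=Rf(R)$ on $[0,1]$.
- Consider functions computable in linear space and subexponential time. Such a function is a profile near $0$ **if and only if** it is positive and Hölder near $0$. The swimmer can then be chosen polynomial, of any large odd order.
- Some positive $C^\infty$ functions are not profiles near $0$.
- For every large odd $k$, there is a polynomial swimmer of order $k$ whose cost, for small displacements, is nowhere monotone and nowhere Hölder of exponent larger than $k_1/k$. Here $k_1$ is an absolute constant, while the exponent $1/k$ always holds. Near $0$, the function $\Psi$ of this swimmer increases only by jumps.

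The construction forces every cheap stroke to carry a computation that checks the cost of the stroke. It uses three earlier ideas.

- A constraint containing the square of a polynomial makes the zero set of that polynomial rigid. This goes back to Liu and Sussmann [12] and is used in [10].
- Iterated primitives and repeated integration by parts strengthen this rigidity. They are used by Cavallucci, Le Donne and Nicolussi Golo [8], the work closest to ours in technique.
- Piecewise affine maps simulate Turing machines [13, 16], with a precision governed by the memory used [4]. Two alternating registers turn an iteration into a flow [7].

The main additional difficulty is that the computation has a cost of its own, which must be known exactly. We store all data as vectors of fixed norm, so that this cost does not depend on what is computed.

Our swimmers have many constraints and are not derived from a fluid model. Our computability assumption is sufficient, and we do not claim that it is necessary.

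### 1.3 Outline and Main Achievements

Section 2 recalls the framework, defines the profile (Theorem 2.1) and shows that not every smooth function is one (Theorem 2.2). It ends with the main result (Theorem 2.3) and the characterization above (Corollary 2.4). The swimmer is built in Section 3, together with a stroke of the required cost. Section 4 proves that no stroke is cheaper. The nowhere monotone example is in Section 5. The simulation of Turing machines is given in Appendix A.

## 2 Seeking of distance-cost functions

### 2.1 Abstract Framework and Notation

Following [9], a *swimmer* is a 5-tuple $(\mathcal S,\mathbf g,\mathcal Q,\mathbf s_{\mathsf i},\mathcal L)$, where:

- $(\mathcal S,\mathbf g)$ is a connected analytic Riemannian manifold, and $\mathbf s_{\mathsf i}\in\mathcal S$;
- $\mathcal Q$ is an analytic vector valued 1-form, which describes the constraints;
- $\mathcal L$ is an analytic scalar 1-form.

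A *stroke* is a Lipschitz loop based at $\mathbf s_{\mathsf i}$ and tangent to $\ker\mathcal Q$. Its *cost* is its length and its *displacement* is $\oint\mathcal L$.

On $\mathcal M=\mathcal S\times\mathbb R$, with last coordinate $\delta$, the equations $\mathcal Q=0$ and $\mathrm d\delta=\mathcal L$ define a sub-Riemannian structure. We denote its distance by $\mathsf d$. Throughout, swimmers are *trivialized* and *controllable* in the sense of [9]: $\ker\mathcal Q$ has a global analytic frame, and the distribution on $\mathcal M$ is bracket generating.

Fix a compact neighborhood $\mathcal K$ of $\mathbf s_{\mathsf i}$. Let $\Phi(\delta)$ be the least cost of a stroke in $\mathcal K$ with displacement $\delta$, and let
$$\Psi(l)=\max\{\delta:\Phi(\delta)\le l\}.$$
The function $\Phi$ is even and subadditive. For small $\delta$ it equals $\mathsf d((\mathbf s_{\mathsf i},0),(\mathbf s_{\mathsf i},\delta))$, so its germ at $0$ does not depend on $\mathcal K$.

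**Definition 2.1.** A swimmer is *polynomial* if $\mathcal S=\mathbb R^N$, $\mathbf s_{\mathsf i}=0$, and the coefficients of $\mathbf g$, $\mathcal Q$ and $\mathcal L$ are real polynomials.

### 2.2 First Properties of the Distance-Cost Function

Let $\Delta^j\subset T_{(\mathbf s_{\mathsf i},0)}\mathcal M$ be spanned by the brackets of length at most $j$. The *order* of the swimmer is the least $k$ such that $\partial_\delta\in\Delta^k$. It is at least $2$.

**Theorem 2.1.** *For a swimmer of order $k$:*

1. *$\Phi$ is locally Hölder continuous with exponent $1/k$.*
2. *There is a positive Hölder function $f$ on $[0,1]$ such that $\Phi(R^k)=Rf(R)$.*

We call $f$ the *profile* of the swimmer.

**Proof.** We use two facts from [5, Section 4 and Theorem 7.32].

- In a system of linearly adapted coordinates, each coordinate can be made privileged by subtracting a polynomial in the coordinates of smaller weight.
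- In privileged coordinates, $\mathsf d(0,q)=\hat{\mathsf d}(0,q)\big(1+O(\hat{\mathsf d}(0,q)^{\varepsilon})\big)$ for some $\varepsilon>0$. Here $\hat{\mathsf d}$ is the homogeneous distance of the nilpotent approximation.

Choose privileged coordinates $\mathbf s$ on $\mathcal S$ at $\mathbf s_{\mathsf i}$. They keep their orders as functions on $\mathcal M$. The space $\Delta^j$ projects onto the corresponding space of $\mathcal S$, injectively if $j<k$, and with kernel $\mathbb R\partial_\delta$ otherwise.

Hence there is a linear function $P_1$ such that $(\mathbf s,\delta-P_1(\mathbf s))$ is linearly adapted, the last coordinate having weight $k$. By the first fact, $(\mathbf s,\delta-P(\mathbf s))$ is privileged for some polynomial $P$. In these coordinates $\{\mathbf s_{\mathsf i}\}\times\mathbb R$ is the last axis. By the second fact, $f(R):=\Phi(R^k)/R$ satisfies
$$f(R)=f(0)+O(R^\varepsilon)\qquad\text{for some } f(0)>0 .$$

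Subadditivity gives $|\Phi(\delta)-\Phi(\delta')|\le\Phi(\delta-\delta')$, and the first point follows. For $0<h\le R\le1$ we obtain
$$|f(R)-f(R-h)|\le C\min\big(R^\varepsilon,\;h^{1/k}/R\big)\le Ch^{\varepsilon/(k+k\varepsilon)} .$$
This proves the second point. $\blacksquare$

### 2.3 Statement of the inverse problem

**Problem 1 (Prescribing the profile).** Given a positive Hölder function $f$ on $[0,1]$, find a swimmer whose profile agrees with $f$ near $0$.

Smoothness of $f$ does not ensure that a solution exists. The reason is the small metric entropy of analytic functions [11].

**Theorem 2.2.** *There is a positive $f\in C^\infty([0,1])$ for which Problem 1 has no solution.*

**Proof.** For $A\in\mathbb N$, let $\mathcal F_A$ be the class of swimmers, equipped with a chart centered at $\mathbf s_{\mathsf i}$ and an orthonormal frame on $\mathcal M$, such that:

- $\dim\mathcal M\le A$;
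- the frame extends holomorphically to the polydisc of radius $2/A$, and is bounded there by $A$;
- $\mathsf d(q,q')\le A|q-q'|^{1/A}$ on the real cube of radius $1/A$;
- $\Phi(\delta)=\mathsf d(0,(0,\delta))$ for $|\delta|\le1/A$.

By the ball-box theorem, every swimmer belongs to some $\mathcal F_A$.

Take two members of $\mathcal F_A$, of the same dimension and rank, whose frames differ by at most $h$ on the cube. There is $\delta_A>0$ such that, for $|\delta|\le\delta_A$, an optimal control of either swimmer keeps both trajectories in the cube. By Grönwall's lemma their endpoints differ by at most $C_Ah$. So the two functions $\Phi$ differ by at most $C_Ah^{1/A}$ on $[0,\delta_A]$.

Now truncate the Taylor series of the frames at degree $O(\log(1/h))$ and round the coefficients. It follows that the functions $\Phi|_{[0,\delta_A]}$ arising from $\mathcal F_A$ are covered by $\exp(C_A\log^{A+1}(1/h))$ uniform balls of radius $h$.

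Let $\chi\in C_c^\infty(0,1)$ be nonnegative with maximum $1$. With independent fair bits $b_{n,i}\in\{0,1\}$, set
$$f(R)=1+\sum_{n\ge1}2^{-n^2}\sum_{2^n\le i<2^{n+1}}b_{n,i}\,\chi(4^nR-i).$$
This function is positive and smooth. On $[2^{-n},2^{1-n}]$ there are $2^{2^n}$ equally likely possibilities for $Rf(R)$, at mutual distances at least $2^{-n-n^2}$.

Fix $A$ and $k$. For large $n$, the probability that $Rf(R)=\Phi(R^k)$ on this interval for some member of $\mathcal F_A$ is at most $2^{-2^n}\exp(C_An^{2A+2})$. These bounds are summable in $n$. We conclude by the Borel–Cantelli lemma and a union over $A$ and $k$. $\blacksquare$

### 2.4 Computability assumptions and the realization theorem

**Definition 2.2.** An *instruction* is a finite system of affine inequalities $l(r,v,\xi,\xi')\ge0$ on $\mathbb R^2\times\mathbb R^n\times\mathbb R^n$ with a nonempty bounded solution set. A *program* is a finite list of instructions.

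An *$\eta$-run* of length $J$ on $(r,v)$ is a sequence $\xi_0=0,\xi_1,\dots,\xi_J$ such that, for each $j<J$, all the inequalities of some instruction hold in the relaxed form $l(r,v,\xi_j,\xi_{j+1})\ge-\eta$.

**Hypothesis 1.** For the function $f:[0,1]\to(0,1]$, there are a program with $p$ instructions and an exponent $\alpha\in(0,1]$ such that:

1. For every $r\in[0,1]$ there is an infinite $0$-run on $(r,f(r))$.
2. For every $\vartheta>0$ there are $C,\eta_0>0$ with the following property. If $0<\eta\le\eta_0$, $r\in[0,1]$, and there is an $\eta$-run of length at least $\eta^{-\vartheta}$ on $(r,v)$, then $|v-f(r)|\le C\eta^\alpha$.

Such a function is $\alpha$-Hölder, because a $0$-run on $(r',f(r'))$ is an $O(|r-r'|)$-run on $(r,f(r'))$.

**Theorem 2.3.** *For every $p$ there is a number $k_0(p)$ with the following property. Let $f$ satisfy Hypothesis 1, and let $k\ge k_0(p)/\alpha$ be an odd integer. Then there is a polynomial swimmer such that*
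$$\Phi(R^k)=Rf(R)\qquad\text{for all sufficiently small }R\ge0.$$

By Theorem 2.1, this swimmer has order $k$. The proof occupies Sections 3 and 4.

**Definition 2.3.** A function $f:[0,1]\to\mathbb R$ is *efficiently computable* if some Turing machine, given the binary digits of $r=0.a_1\dots a_n$, returns a dyadic number within $2^{-n}$ of $f(r)$, in space $O(n)$ and time $2^{o(n)}$.

**Corollary 2.4.** *For an efficiently computable function $f$, the following are equivalent:*

1. *Near $0$, $f$ is the profile of a swimmer.*
2. *$f$ is positive and Hölder continuous on some interval $[0,R_0]$ with $R_0>0$.*
3. *For every large odd $k$, $f$ is near $0$ the profile of a polynomial swimmer of order $k$.*

**Proof.** Point 3 implies point 1, which implies point 2 by Theorem 2.1.

Assume point 2. For large $j$, the function $2^{-j}f(\min(r,2^{-j}))$ is efficiently computable and Hölder on $[0,1]$, with values in $(0,1]$. It satisfies Hypothesis 1 by Proposition A.1. Apply Theorem 2.3 and multiply the metric by $4^j$. $\blacksquare$

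## 3 Construction of the swimmer

We fix $f$ as in Hypothesis 1 and an odd integer $k\ge11$. We set
$$m=k-2,\qquad M=8m+9 .$$
Both integers are odd, and $M\le9m$.

The construction involves a small parameter $a>0$, chosen last. Positive constants $c,C$, and those implied by $O(\cdot)$, may depend on $f$, the program and $k$. They never depend on $a$, on $R$ or on the stroke considered.

The optimal stroke will follow a plane loop on which a coordinate $x$ goes out and comes back. On each passage it plays a *signal* $w(x)$, which contains a run of the program. The output of the run fixes the size of a second, independent plane loop.

### 3.1 The signal equations

We first replace the program by a single polynomial.

**Lemma 3.1.** *There are an integer $d$, a unit vector $\mathsf u\in\mathbb R^d$ and a polynomial $G(r,v,u,u')$ of degree at most $4p$ such that:*

1. *For every $r\in[0,1]$ there are unit vectors $u_0=\mathsf u,u_1,u_2,\dots$ with $G(r,f(r),u_j,u_{j+1})=0$ for all $j$.*
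2. *Let $\vartheta>0$, let $\eta$ be small and let $r\in[0,1]$. If $|u_0-\mathsf u|\le\eta$ and $|G(r,v,u_j,u_{j+1})|\le\eta$ for $0\le j\le\eta^{-\vartheta}$, then $|v-f(r)|\le C_\vartheta\,\eta^{\alpha/(2p)}$.*

**Proof.** With $A$ a large constant, write $Au=(\xi,\varsigma,\varsigma_*)$, where $\varsigma$ is a vector of slack variables and $\varsigma_*\in\mathbb R$. Put $\mathsf u=(0,0,1)$ and
$$G=\prod_{\text{instructions}}\ \sum_i\big(l_i(r,v,\xi,\xi')-\varsigma_i'^{\,2}\big)^2 .$$
The states and slacks of $0$-runs are bounded. So $\varsigma_*$ can be chosen to make $|u_j|=1$, which gives the first point.

If $|G|\le\eta$, some factor is at most $\eta^{1/p}$. The corresponding instruction then holds up to $\eta^{1/(2p)}$. After replacing $\xi_0$ by $0$ we have an $O(\eta^{1/(2p)})$-run, and the second point follows. $\blacksquare$

The signal is a vector $w=e\cdot(1,\mathbf z)$. We call its first coordinate $e$ the *envelope*, and the entries of $\mathbf z$ the *ratios*. For a ratio $z$, we write $[z]=ez$ for the corresponding coordinate of $w$. The ratios are
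$$t_j,\ \omega_{1,j},\ \omega_{2,j}\quad(1\le j\le2M),\qquad h_*,\ h_0,\ h_1,\ h_2,\qquad U_1,U_2\in\mathbb R^d,$$
$$U_0=(\tau,\rho,v,b,\theta_1,\dots,\theta_{2k},\theta_*).$$
We abbreviate $t=t_1$, $\theta=\theta_1$, $\omega_i=\omega_{i,1}$ and $\omega=\omega_1+\mathrm i\omega_2$.

For a polynomial $Q$ of degree at most $2M$, let $\langle Q(t)\rangle$ be obtained by replacing each $t^j$ with $t_j$. It is an affine function of the ratios. Set
$$B(t)=t^{M-m-1}(1-t)^M,\qquad g_\pm=h_0^2\pm\langle(1-2t)^M\rangle .$$

In the following *signal equations*, a prime denotes $\mathrm d/\mathrm dx$ and $i\in\{1,2\}$. The constants $L$ and $\mu$ are fixed in Subsection 3.3.

$$t_{j+1}=t\,t_j,\qquad \omega_{i,j+1}=\omega_i\,\omega_{i,j};\tag{S1}$$

$$h_*^2=t(1-t),\qquad xt'=t,\qquad e=x^{m+1}\langle B(t)\rangle;\tag{S2}$$

$$U_0'=0;\tag{S3}$$

$$|U_0|^2=2k+4,\quad\tau^2=1,\quad\theta_{j+1}=\theta\theta_j,\quad b=\tau\theta_{2k},\quad v^2=\mu^2(L^2+a^2\theta^4);\tag{S4}$$

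$$\rho^4t^2=x^2;\tag{S5}$$

$$h_0^4=\langle(1-2t)^M\rangle^2,\quad|\omega|^2=1,\quad xt\,\omega'=-\mathrm i g_+\omega,\quad g_-\cdot(\omega-1)=0;\tag{S6}$$

$$h_i^4=\omega_{i,M}^2,\qquad|U_i|^2=h_i^2,\qquad h_iU_i'=h_i'U_i;\tag{S7}$$

$$\begin{aligned}
&g_-\cdot(U_1-h_1\mathsf u)=0,\\
&(h_1^2h_2^2+\omega_{1,M}\omega_{2,M})\,(h_1h_2)^{4p}\,G(\rho^2,v,U_1/h_1,U_2/h_2)=0,\\
&(h_1^2h_2^2-\omega_{1,M}\omega_{2,M})\,(h_1h_2)^{4p}\,G(\rho^2,v,U_2/h_2,U_1/h_1)=0 .
\end{aligned}\tag{S8}$$

Here $U_0$ holds the input $\rho^2$ and the output $v$. The ratio $\omega$ is a clock, and $U_1/h_1$, $U_2/h_2$ are two registers used in turn.

Multiply each scalar equation by the least power of $e$ that makes it polynomial in $(x,w,w')$. This gives a finite family $\mathcal P$ of polynomials $F(x,w,w')$, all vanishing at $w=w'=0$.

**Remark 3.1.** The powers of $e$ used are at most some $D=D(p)$, which is *independent of $k$*. This is the reason for introducing the ratios $t_j$, $\omega_{i,j}$ and $\theta_j$.

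### 3.2 Model signals

Let $E(x)=(x(1-x))^M$ on $[0,1]$, and $E=0$ elsewhere. Set
$$I_0=\int_0^1E,\qquad \bar g_\pm(x)=|1-2x|^M\pm(1-2x)^M,\qquad\varphi(x)=\int_x^1\frac{\bar g_+(s)}{s^2}\,\mathrm ds .$$
The phase $\varphi$ vanishes on $[1/2,1]$, decreases on $(0,1/2]$, and satisfies $\varphi(x)\ge c/x-C$. For $j\ge0$ let
$$J_j=\{x\in(0,1):|\varphi(x)-j\pi/2|<\pi/2\}.$$
For even $j$ these intervals are the components of $\{\cos\varphi\ne0\}$. For odd $j$ they are the components of $\{\sin\varphi\ne0\}$.

**Definition 3.1.** A *model signal* is a function $\bar w$ on $\mathbb R$ that vanishes outside $(0,1)$ and is given on $(0,1)$ by
$$e=E,\quad t_j=x^j,\quad\omega_{1,j}=\cos^j\varphi,\quad\omega_{2,j}=\sin^j\varphi,\quad h_*=\pm\sqrt{x(1-x)},\quad h_0=\pm|1-2x|^{M/2},$$
$$(h_1,U_1)=\pm|\cos\varphi|^{M/2}(1,u_j)\ \text{ on }J_j\ (j\text{ even}),\qquad(h_2,U_2)=\pm|\sin\varphi|^{M/2}(1,u_j)\ \text{ on }J_j\ (j\text{ odd}).$$
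The pairs $(h_i,U_i)$ vanish elsewhere. The $u_j$ are arbitrary unit vectors, and $U_0$ is an arbitrary constant vector of norm $\sqrt{2k+4}$. One sign is chosen for $h_*$, one for $h_0$ on each side of $1/2$, and one for each $J_j$.

**Lemma 3.2.** *Model signals have the following properties.*

1. *They are of class $C^{2m+2}$, with $|\bar w^{(j)}|\le CE^{1/2}$ for $j\le2m+2$. The constant is the same for all of them.*
2. *The function $\sigma=|\bar w^{(m+1)}|$ is the same for all of them.*

**Proof.** Since $M/2>2m+2$, the ratios $\omega_{i,j}$, $h_i$, $U_i$ ($i=1,2$) are functions of $\varphi$ that are uniformly bounded in $C^{2m+2}$. Moreover $\varphi^{(j)}=O(x^{-1-j})$. So the $j$-th derivative of every ratio is $O((x(1-x))^{-2j})$, and
$$|\bar w^{(j)}|\le C\,(x(1-x))^{M-2j}.$$
The first point follows from $M-4m-4\ge M/2$.

Changing the signs, the $u_j$ or $U_0$ acts on $\bar w$ by an orthogonal matrix, which is locally constant off a countable set. This gives the second point. $\blacksquare$

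### 3.3 The carrier loop

Set $H(x)=\sqrt{1+a^2\sigma(x)^2}$. For $\nu\in[0,1)$ and $|x|\le X$, let
$$P_X(x)=(1+\nu)(x/X)^{k-1}-\nu,\qquad S_X=\sqrt{1-P_X^2}.$$

The integral $\int_0^2P_2/S_2$ is positive for $\nu=0$ and tends to $-\infty$ as $\nu\to1$. Hence, for small $a$, we can fix $\nu$ such that $\int_0^2HP_2/S_2=0$. We can take it in a compact subinterval of $(0,1)$ that does not depend on $a$. Define
$$Y(x)=\int_0^x\frac{HP_2}{S_2},\qquad\delta_a=2\int_0^2x^{k-1}Y'\,\mathrm dx,\qquad L=2\int_0^2\frac H{S_2}.$$

The function $Y$ vanishes at $0$ and $2$. Its derivative changes sign once, is at most $-c$ near $0$, and is at least $c$ near $2$. Therefore
$$-Y(x)\ge c\operatorname{dist}(x,\{0,2\})\qquad\text{on }[0,2].\tag{3.1}$$
An integration by parts gives $c\le\delta_a\le C$. We also have $c\le L\le C$.

The *carrier loop* follows $y=Y(x)$ from $x=0$ to $x=2$ and returns along $y=-Y(x)$. It satisfies $\oint x^{k-1}\mathrm dy=\delta_a$. Its length for the metric $H^2\mathrm dx^2+\mathrm dy^2$ is $L$.

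The following two functions will give lower bounds for competing loops:
$$\Xi_0(X)=(1+\nu)\delta_aX^{1-k}+2\int_0^XS_X,\qquad\Xi(X)=(1+\nu)\delta_aX^{1-k}+2\int_0^XHS_X .$$

**Lemma 3.3.** *For small $a$:*

1. *On $(0,\infty)$, the function $\Xi_0$ is convex and $0\le\Xi-\Xi_0\le Ca^2$.*
2. *On $[3/2,3]$, we have $\Xi(X)\ge L+c(X-2)^2$.*

**Proof.** The integral in $\Xi_0$ is linear in $X$. The function $H-1$ is $O(a^2)$ and is supported in $[0,1]$. This gives the first point. It also shows that $\Xi-\Xi_0$ is $O(a^2)$ in $C^2([3/2,3])$, so that $\Xi''\ge c$ there.

By the choice of $\nu$, we have $(1+\nu)\delta_a2^{1-k}=2\int_0^2HP_2^2/S_2$. Hence $\Xi(2)=L$. Since $S_X(X)=0$,
$$\Xi'(2)=(k-1)(1+\nu)2^{-k}\Big(-\delta_a+2\int_0^2x^{k-1}\frac{HP_2}{S_2}\Big)=0 .$$
The second point follows. $\blacksquare$

We now fix $\mu>0$ by $\mu^2(L^2+a^2/2)=f(0)^2$, so that $c\le\mu\le C$. By continuity of $f$, there is $R_0\in(0,1]$, depending on $a$, such that for $0\le R\le R_0$ we can write
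$$f(R)^2=\mu^2(L^2+a^2\theta_R^4),\qquad\theta_R>0,\quad\tfrac14\le\theta_R^4\le1.\tag{3.2}$$

### 3.4 The swimmer

Let $\tilde L>0$ be the least Euclidean length of a plane loop at the origin with $\oint\tilde x^{k-1}\mathrm d\tilde y=1$. By scaling and time reversal, the least length giving this integral the value $\tilde\delta$ is $\tilde L|\tilde\delta|^{1/k}$.

Let $\mathcal J$ be the space with coordinates $x,y,\tilde x,\tilde y,w_0,\dots,w_m$, where each $w_j$ has the size of a signal. The symbols $e$ and $[z]$ now refer to coordinates of $w_0$. We impose the constraints
$$\mathrm dw_j=w_{j+1}\,\mathrm dx\qquad(0\le j<m).\tag{3.3}$$
They define a bracket generating distribution: the bracket of a component of $\partial_{w_{j+1}}$ with $\partial_x+\sum_iw_{i+1}\cdot\partial_{w_i}$ is the corresponding component of $\partial_{w_j}$.

From now on, a *loop* is a Lipschitz loop in $\mathcal J$, based at $0$ and satisfying (3.3). Its cost and displacement are measured by
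$$\mathbf g_0=\mu^2\big(\mathrm dx^2+\mathrm dy^2+a^2|\mathrm dw_m|^2+a^2\tilde L^{-2}(\mathrm d\tilde x^2+\mathrm d\tilde y^2)\big),\qquad\mathcal L=\delta_a^{-1}x^{k-1}\mathrm dy .$$
A loop is *balanced* if each of the following forms has integral zero along it:
$$F(x,w_0,w_1)^2\,y\,\mathrm dx\ \ (F\in\mathcal P),\qquad e\,\mathrm dx,\qquad2I_0\mathcal L-[\tau]\,\mathrm dx,\qquad2I_0\,\tilde x^{k-1}\mathrm d\tilde y-[b]\,\mathrm dx.\tag{3.4}$$

Give $x,y,\tilde x,\tilde y$ the weight $1$, and $w_j$ the weight $m+1-j$. All these data are homogeneous, except the form coming from (S5). After dilating a loop by $1/R$, that equation becomes
$$\rho^4t^2=R^2x^2.\tag{S5$_R$}$$
Let $\mathcal P_R$ be the family $\mathcal P$ with this change. Balanced loops of displacement $R^k$ thus correspond, with cost divided by $R$, to loops satisfying
$$\begin{gathered}\oint F^2y\,\mathrm dx=0\ \ (F\in\mathcal P_R),\qquad\oint x^{k-1}\mathrm dy=\delta_a,\\ \oint e\,\mathrm dx=0,\qquad\oint[\tau]\,\mathrm dx=2I_0,\qquad\oint[b]\,\mathrm dx=2I_0\oint\tilde x^{k-1}\mathrm d\tilde y .\end{gathered}\tag{3.5}$$

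**Proposition 3.4.** *For $0<R\le R_0$, there is a loop of cost $f(R)$ satisfying (3.5).*

**Proof.** Take the vectors $u_j$ given by Lemma 3.1 for $r=R$. Define two model signals $\bar w_\pm$ with these $u_j$ and with
$$\tau=\pm1,\quad\rho=\sqrt R,\quad v=f(R),\quad\theta_j=\theta_R^j,\quad b=\pm\theta_R^{2k}.$$
The coordinate $\theta_*$ is chosen to make $|U_0|^2=2k+4$.

The equations other than (S8) are checked directly, with (S5$_R$) in place of (S5). The first equation of (S8) holds because $(1/2,1)\subset J_0$. The first factor of the second equation is nonzero only on $J_j\cap J_{j+1}$ with $j$ even. That of the third is nonzero only on $J_j\cap J_{j+1}$ with $j$ odd. In both cases the last factor is $G(R,f(R),u_j,u_{j+1})=0$. So every $F\in\mathcal P_R$ vanishes along $\bar w_\pm$.

Let $(x,y)$ describe the carrier loop. Put $w_j=\bar w_+^{(j)}(x)$ on the way out and $w_j=\bar w_-^{(j)}(x)$ on the way back. The curve $(x,y,aw_m)$ has Euclidean length $L$.

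At the same time, let $(\tilde x,\tilde y)$ describe a plane loop of length $\tilde L\theta_R^2$ with $\oint\tilde x^{k-1}\mathrm d\tilde y=\theta_R^{2k}$. Then (3.5) holds. If both curves are run at constant speed, the cost is $\mu\sqrt{L^2+a^2\theta_R^4}=f(R)$. $\blacksquare$

**Proposition 3.5.** *There is a controllable, trivialized, polynomial swimmer whose strokes correspond to the balanced loops, with the same cost and displacement.*

**Proof.** Denote the forms (3.4) by $\Omega_1,\dots,\Omega_n$. The vectors $(\oint\Omega_1,\dots,\oint\Omega_n,\oint\mathcal L)$, over all loops, form a subgroup $V$ of $\mathbb R^{n+1}$. Dilating loops shows that $V$ is arcwise connected. An arcwise connected subgroup of $\mathbb R^{n+1}$ is a linear subspace [17].

Keep a maximal family of the $\Omega_i$ whose integrals are linearly independent on $V$. A loop is balanced if and only if these integrals vanish. By Proposition 3.4, the linear form $\oint\mathcal L$ is independent of them.

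For each form kept, add a coordinate $z_i$ and the constraint $\mathrm dz_i=\Omega_i$. Let $\mathcal Q$ collect these constraints and (3.3). Then $\mathbf g=\mathbf g_0+|\mathcal Q|^2$ is a polynomial Riemannian metric. The lifts of the coordinate fields of $x,y,\tilde x,\tilde y,w_m$ form a global frame of $\ker\mathcal Q$.

Loops produce every value of $(z,\delta)$, and (3.3) is bracket generating. So every point of $\mathcal M$ can be reached from the origin. By the analytic Orbit Theorem [9, Appendix B], the Lie algebra of the frame spans the tangent space of this single orbit at every point. Hence the swimmer is controllable. $\blacksquare$

## 4 Optimality of the stroke

The strokes of Proposition 3.4, dilated back by $R$, lie in $\mathcal K$ when $R$ is small. So Theorem 2.3 follows from the next statement.

**Proposition 4.1.** *Let $k\ge k_0(p)/\alpha$, let $a$ be small enough and let $0<R\le R_0$. Then every loop satisfying (3.5) has cost at least $f(R)$.*

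Throughout this section, we fix a loop satisfying (3.5) whose cost is at most $f(R)$.

### 4.1 A priori estimates

Let $\ell$ and $\tilde\ell$ be the Euclidean lengths of $\Gamma=(x,y,aw_m)$ and of $(\tilde x,\tilde y)$. By Minkowski's inequality,
$$\mu^2\big(\ell^2+a^2\tilde\ell^2/\tilde L^2\big)\le(\text{cost})^2.\tag{4.1}$$
With (3.2), this gives $\ell\le L+Ca^2$. We parameterize $\Gamma$ by arclength $s\in[0,\ell]$.

Let $X=\max|x|>0$, attained at $s_*$. We may assume that $x(s_*)=X$. Indeed, (3.5) is preserved if we replace $x$ by $-x$ and $w_j$ by $(-1)^jw_j$, and then change the sign of the $\tau$ and $b$ components of every $w_j$.

We call $[0,s_*]$ and $[s_*,\ell]$ the *outward* and *return passages*. The sign $\pm$ means $+$ on the first and $-$ on the second.

For any field of unit vectors $T$ along $\Gamma$,
$$\ell=\int_0^\ell T\cdot\dot\Gamma+\frac12\int_0^\ell|\dot\Gamma-T|^2.\tag{4.2}$$
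Take $T=(\pm S_X(x),P_X(x),0)$. The first integral is then $\Xi_0(X)$, so $\Xi_0(X)\le L+Ca^2$.

By Lemma 3.3, the convex function $\Xi_0$ is at most $L$ at $2$, and at least $L+c$ at $3/2$ and $3$. Hence $X\in[3/2,3]$, and the same lemma gives
$$(X-2)^2+\int_0^\ell|\dot\Gamma-T|^2\le Ca^2 .$$
In particular $\int|\dot w_m|^2\le C$. So all the $w_j$ have sup norm and total variation at most $C$. We also obtain
$$\varepsilon_0:=|X-2|+\Big(\int_0^\ell\big|(\dot x,\dot y)-(\pm S_X/H,\;P_X)\big|^2\Big)^{1/2}\le Ca .$$

Fix any $\varepsilon\in(\varepsilon_0,\varepsilon_0+a]$, and set
$$\eta=\varepsilon^{(m-1)/4}.$$
Both numbers are as small as we wish when $a$ is small. Since $S_X\ge0$, the coordinate $x$ is almost monotone on each passage:
$$\int_0^\ell\big(|\dot x|\mp\dot x\big)\le C\varepsilon.\tag{4.3}$$

### 4.2 The signal equations almost hold

**Lemma 4.2.** *We have $-y\dot x\ge c\operatorname{dist}(x,\{0,2\})\,|\dot x|-\mathcal E$, where $\mathcal E\ge0$ and $\int_0^\ell\mathcal E\le C\varepsilon^{1/2}$.*

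**Proof.** Reversing time and the sign of $y$ exchanges the two passages. So we treat only the outward one.

Let $s_1$ be the first time at which $x=2-\varepsilon^{1/2}$. For $s\le s_1$ we have $x\ge-C\varepsilon$ by (4.3), and $S_2\ge c\varepsilon^{1/4}$. Therefore
$$|Y'|\le C\varepsilon^{-1/4},\qquad|P_X-P_2|\le C\varepsilon,\qquad|S_X-S_2|\le C\varepsilon^{3/4}.$$
Integrating the identity
$$\dot y-Y'\dot x=(\dot y-P_2)-Y'\,(\dot x-S_2/H)$$
gives $|y-Y(x)|\le C\varepsilon^{1/2}$ on $[0,s_1]$. On this interval the claim follows from (3.1) and (4.3).

On $[s_1,s_*]$ we have $\int|\dot x|\le C\varepsilon^{1/2}$, so all the terms can be absorbed in $\mathcal E$. $\blacksquare$

We need Taylor's formula along the loop. If $A_0,\dots,A_n$ are Lipschitz functions of $s$ with $\mathrm dA_j=A_{j+1}\mathrm dx$ for $j<n$, then
$$A_0(s)=\sum_{j=0}^nA_j(s_0)\frac{(x(s)-x(s_0))^j}{j!}+\frac1{n!}\int_{s_0}^s(x(s)-x(s'))^n\,\mathrm dA_n(s').\tag{4.4}$$
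To check it, differentiate the sum with respect to $s_0$.

**Lemma 4.3.** *Every $F\in\mathcal P_R$ satisfies $|F(x,w_0,w_1)|\le C\eta$ along the loop.*

**Proof.** Let $V\le C$ be the maximum of $|F|$ along the loop, attained at $s_0$. We may assume $V>0$. By (3.3), formula (4.4) applies with $A_0=F$ and $n=m-1$, and $A_n$ has variation at most $C$. Let $\Pi(x)$ be the Taylor polynomial at $s_0$.

Put $\lambda=c_1V^{1/(m-1)}$. Let $I$ be the largest interval containing $s_0$ on which $|x-x(s_0)|\le\lambda$. If $c_1$ is a small enough constant, then $\lambda\le1/2$ and $|F-\Pi(x)|\le V/4$ on $I$. Since $x$ takes the values $0$ and $X\ge3/2$, the interval $x(I)$ has length at least $\lambda$.

On $x(I)$ we have $|\Pi|\le5V/4$, so Markov's inequality for polynomials gives $|\Pi'|\le CV/\lambda$. As $|\Pi(x(s_0))|=V$, it follows that $|\Pi|\ge V/2$ on a subinterval of $x(I)$ of length $c\lambda$. Whenever $s\in I$ and $x(s)$ lies in this subinterval, $|F|\ge V/4$. Hence
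$$\int_0^\ell F^2\operatorname{dist}(x,\{0,2\})\,|\dot x|\ge cV^2\lambda^2 .$$

On the other hand, $\oint F^2y\,\mathrm dx=0$, so Lemma 4.2 bounds the same integral by $CV^2\varepsilon^{1/2}$. Thus $\lambda\le C\varepsilon^{1/4}$, which is the claim. $\blacksquare$

We now describe each passage by a function of $x$. If $x(s)=x(s')$ within one passage, then (4.3) and (4.4) give $|w_2(s)-w_2(s')|\le C\varepsilon^{m-2}$.

Define $W_\pm$ by $W_\pm(0)=W_\pm'(0)=0$, taking for $W_\pm''(x)$ the value of $w_2$ at the first visit of $x$ during the passage. Integrating (3.3) from the base point gives
$$w_0=W_\pm(x)+O(\eta),\qquad w_1=W_\pm'(x)+O(\eta).\tag{4.5}$$
In particular $W_+(X)=W_-(X)+O(\eta)$. On $[0,X]$ we also have
$$|W_\pm'|\le C,\qquad|F(x,W_\pm,W_\pm')|\le C\eta\quad(F\in\mathcal P_R),\qquad|W_\pm(x)|\le C(x^m+\eta).\tag{4.6}$$
The last bound comes from (4.3) and from (4.4) at the base point, where all the $w_j$ vanish.

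### 4.3 Identification of the signal

In this subsection, the envelope and the ratios are those of $W_+$ or $W_-$. The letter $\gamma$ denotes a positive exponent that may decrease from line to line. It **depends only on $p$**, and in particular not on $k$.

**Lemma 4.4.** *For each passage there are an interval $\mathcal A\subset[0,X]$ and a constant vector $\bar U_0^\pm=(\tau_\pm,\rho_\pm,v_\pm,b_\pm,\theta_\pm,\dots)$ of norm $\sqrt{2k+4}$ such that:*

1. *On $[0,X]$, we have $e=E+O(\eta^\gamma)$ and $[U_0]=E\,\bar U_0^\pm+O(\eta^\gamma)$. Outside $\mathcal A$, we have $e=O(\eta^\gamma)$.*
2. *On $\mathcal A$, the envelope does not vanish, and the signal equations (with (S5$_R$)) hold up to $O(\eta^\gamma)$. There, $t=x+O(\eta^\gamma)$ and $U_0=\bar U_0^\pm+O(\eta^\gamma)$.*
3. *$\tau_\pm=\pm1+O(\eta^\gamma)$.*

**Proof.** Let $\kappa=\eta^{1/(D+4)}$, with $D$ as in Remark 3.1. Where $|e|\ge\kappa$, the signal equations hold up to $O(\kappa^4)$. Moreover $x\ge c\kappa$ there, since $|e|\le Cx$.

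*One component.* Consider a component of $\{|e|>\kappa\}$. By the first equation of (S2), $t$ is within $O(\kappa^4)$ of $[0,1]$. Then (S1) gives $t_j=t^j+O(\kappa^4)$. The second equation of (S2) gives $(t/x)'=O(\kappa^2)$. So there is a constant $\lambda$ such that, on the component,
$$t=\lambda x+O(\kappa^2),\qquad e=E_\lambda+O(\kappa^2),\qquad\text{where }E_\lambda(x):=x^{m+1}(B\,\mathbf 1_{[0,1]})(\lambda x).$$
Since $|e|>\kappa$, we have $\lambda>0$, and so $E_\lambda(x)=\lambda^{-m-1}E(\lambda x)$. By (S3) and (S4), $U_0$ is within $O(\kappa^4)$ of a constant vector of norm $\sqrt{2k+4}$.

*The whole passage.* Suppose first that $\max|e|\ge\kappa^{1/2}$. Let $x_2$ be the largest point where $|e|\ge\kappa^{1/2}$. Let $\mathcal A$ be the component containing it, with parameter $\lambda$ and left endpoint $x_1$. The function $E_\lambda(x)/x^M$ is nonincreasing, so
$$(x_1/x_2)^M\le E_\lambda(x_1)/E_\lambda(x_2)\le4\kappa^{1/2}.$$
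Since $M\le9m$, we get $x_1^m\le C\kappa^{1/18}$. By (4.6) and the definition of $E_\lambda$, both $e$ and $E_\lambda$ are $O(\kappa^{1/18})$ on $[0,x_1]$.

To the right of $\mathcal A$ we have $|e|<\kappa^{1/2}$. There also $E_\lambda\le2\kappa$, because $E_\lambda$ is unimodal. Finally, the first equation of (S4) gives $|[U_0]|\le C(|e|+\eta^{1/2})$ everywhere. Thus, on $[0,X]$,
$$e=E_{\lambda_\pm}+O(\eta^\gamma),\qquad[U_0]=E_{\lambda_\pm}\bar U_0^\pm+O(\eta^\gamma),\qquad\tau_\pm^2=1+O(\eta^\gamma).$$
If $\max|e|<\kappa^{1/2}$, these three relations hold with $\lambda_\pm=0$ and $\tau_\pm=1$.

*The scale.* Let $I_\pm=\int_0^XE_{\lambda_\pm}\ge0$. By (3.5) and (4.5),
$$I_+-I_-=O(\eta^\gamma),\qquad\tau_+I_+-\tau_-I_-=2I_0+O(\eta^\gamma).$$
Hence $\tau_\pm=\pm1+O(\eta^\gamma)$ and $I_\pm=I_0+O(\eta^\gamma)$. In particular $\lambda_\pm>0$. The values of $[\tau]$ for the two passages agree at $X$ up to $O(\eta)$. As the signs $\tau_\pm$ are opposite, $E_{\lambda_\pm}(X)=O(\eta^\gamma)$.

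Write $\lambda=\lambda_\pm$, so that $I_\pm=\lambda^{-k}\int_0^{\lambda X}E$. Two ranges of $\lambda$ are excluded.

- If $\lambda X\le1/2$, then $E_\lambda$ increases on $[0,X]$, and $I_\pm\le3E_\lambda(X)=O(\eta^\gamma)$.
- If $1/2\le\lambda X\le1$, then $I_\pm\ge(3/2)^kI_0/2\ge2I_0$.

So $\lambda X>1$ and $I_\pm=\lambda^{-k}I_0$. This gives $\lambda=1+O(\eta^\gamma)$, and the lemma follows. $\blacksquare$

**Lemma 4.5.** *For each passage:*

1. *There is a model signal $\bar w_\pm$ such that $E^{1/2}\,|W_\pm-\bar w_\pm|\le C\eta^\gamma$ on $[0,1]$.*
2. *$v_\pm=f(R)+O(\eta^{\gamma\alpha})$.*

**Proof.** Let $\beta=\eta^\gamma$ be the error in Lemma 4.4. The interval $\mathcal I=\{E\ge\beta^{1/6}\}$ lies in $\mathcal A$ and contains $3/4$. On it, $x(1-x)\ge\beta^{1/6}$. We work on $\mathcal I$.

*The clock.* By (S1) and (S6), we have $g_\pm=\bar g_\pm+O(\beta^{1/2})$ and $|\omega|\le2$. Then (S6) gives $\omega(3/4)=1+O(\beta)$ and
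$$\omega'=\mathrm i\varphi'\omega+O(\beta^{1/2}x^{-2}+\beta x^{-3})=\mathrm i\varphi'\omega+O(\beta^{1/6}).$$
Therefore $\omega=\exp(\mathrm i\varphi)+O(\beta^{1/6})$. By (S1), all the $t_j$ and $\omega_{i,j}$ are within $O(\beta^{1/6})$ of their model values.

*The registers.* By (S7), $|h_1|=|\cos\varphi|^{M/2}+O(\beta^{1/24})$. For even $j$, the part of $\mathcal I\cap J_j$ where $|\cos\varphi|^{M/2}\ge\beta^{1/25}$ is an interval. There $h_1$ has a constant sign, and (S7) gives
$$(U_1/h_1)'=O(\beta^{1/2}),\qquad|U_1/h_1|=1+O(\beta^{1/2}).$$
So $U_1/h_1=u_j+O(\beta^{1/2})$ on this interval, for some unit vector $u_j$. If the interval is empty, choose $u_j$ and the sign arbitrarily. On the rest of $\mathcal I$, both $h_1$ and $U_1$ are $O(\beta^{1/25})$. All constants are independent of $j$.

The same argument applies to $(h_2,U_2)$ with odd $j$, and determines the signs of $h_0$ and $h_*$. Together with $\bar U_0^\pm$, these choices define a model signal $\bar w_\pm$ such that $W_\pm=\bar w_\pm+O(\beta^{1/25})$ on $\mathcal I$. Outside $\mathcal I$, we have $E^{1/2}\le\beta^{1/12}$ and both functions are bounded. This proves the first point.

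*The run.* Let $x_j$ be the point where $\varphi=(2j+1)\pi/4$. Then $c/(j+1)\le x_j<1/2$. So $x_j\in\mathcal I$ for $j\le\beta^{-1/(7M)}$.

At $x_j$, both $|h_1|$ and $|h_2|$ are at least $c$. So is the first factor of the second equation of (S8) if $j$ is even, and that of the third if $j$ is odd. Hence
$$G(\rho_\pm^2,v_\pm,u_j,u_{j+1})=O(\beta^{1/2})\qquad\text{for }0\le j\le\beta^{-1/(7M)}.$$

At $x=3/4$, the first equation of (S8) gives $u_0=\mathsf u+O(\beta^{1/2})$, and (S5$_R$) gives $\rho_\pm^2=R+O(\beta^{1/2})$. We may therefore replace $\rho_\pm^2$ by $R$ above. Lemma 3.1 then yields $v_\pm=f(R)+O(\beta^{\alpha/(4p)})$. The value of $\vartheta$ used depends on $k$, but it affects only the constants and how small $a$ must be. $\blacksquare$

### 4.4 Proof of Proposition 4.1

The exponent $\gamma$ is now fixed. Since it depends only on $p$, we can choose $k_0(p)\ge11$ such that $k\ge k_0(p)/\alpha$ implies $\gamma\alpha(m-1)/4\ge3$. All the errors in Lemmas 4.4 and 4.5 are then $O(\varepsilon^3)$.

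*The length of $\Gamma$.* Let $\psi_\pm=S_X\,\bar w_\pm^{(m+1)}/H$. By Lemma 3.2, this function is supported in $[0,1]$, is of class $C^{m+1}$, and satisfies $|\psi_\pm^{(m+1)}|\le CE^{1/2}$. The field
$$T=(\pm S_X/H,\ P_X,\ \pm a\psi_\pm)$$
has norm one. Set $\Delta_j=w_j-\bar w_\pm^{(j)}(x)$. Since $|\bar w_\pm^{(m+1)}|=\sigma$,
$$\int_0^\ell T\cdot\dot\Gamma=\Xi(X)+a^2\int_0^{s_*}\psi_+\cdot\mathrm d\Delta_m-a^2\int_{s_*}^\ell\psi_-\cdot\mathrm d\Delta_m .$$

We have $\mathrm d\Delta_j=\Delta_{j+1}\mathrm dx$ for $j<m$, and $\psi_\pm$ vanishes with its derivatives at $0$ and $X$. Integrating by parts $m+1$ times on each passage gives
$$\int\psi_\pm\cdot\mathrm d\Delta_m=(-1)^{m+1}\int\psi_\pm^{(m+1)}\cdot\Delta_0\,\mathrm dx=O(\varepsilon^3),$$
by (4.5) and Lemma 4.5. Now (4.2), Lemma 3.3 and the definition of $\varepsilon_0$ yield
$$\ell\ge L+c\varepsilon_0^2-C\varepsilon^3.\tag{4.7}$$

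*The length of the second loop.* By (S4), (3.2) and Lemma 4.5, we have $a^2(\theta_\pm^4-\theta_R^4)=O(\varepsilon^3)$. Also $b_\pm=\pm\theta_\pm^{2k}+O(\varepsilon^3)$. Hence, by (3.5) and Lemma 4.4,
$$\oint\tilde x^{k-1}\mathrm d\tilde y=\tfrac12(b_+-b_-)+O(\varepsilon^3)=\theta_R^{2k}+O(\varepsilon^3/a^2).$$
The last error is $O(a)$, while $\theta_R^{2k}\ge c$. We may therefore take the power $2/k$ without loss, and obtain
$$a^2\tilde\ell^2/\tilde L^2\ge a^2\theta_R^4-C\varepsilon^3.\tag{4.8}$$

Insert (4.7) and (4.8) in (4.1), and let $\varepsilon$ decrease to $\varepsilon_0$. We get
$$(\text{cost})^2\ge f(R)^2+c\varepsilon_0^2-C\varepsilon_0^3 .$$
Since $\varepsilon_0\le Ca$, the right-hand side is at least $f(R)^2$ when $a$ is small. This proves Proposition 4.1, and with it Theorem 2.3. $\blacksquare$

## 5 Examples

### 5.1 The Takagi–Landsberg profiles

Let $\Lambda(r)=2\operatorname{dist}(r,\mathbb Z)$ be the tent map. For $0<\alpha<1$, put $\varkappa=2^{-\alpha}$ and
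$$Z(r)=(1-\varkappa)\sum_{j\ge0}\varkappa^j\Lambda(2^jr),\qquad f_\alpha=\tfrac12(1+Z).$$
Then $0\le Z\le1$ and $Z=(1-\varkappa)\Lambda+\varkappa\,Z\circ\Lambda$.

**Lemma 5.1.** *The function $f_\alpha$ satisfies Hypothesis 1 with $p=3$ and exponent $\alpha$.*

**Proof.** The state is $\xi=(q,\zeta,z)$, and every instruction requires all variables to lie in $[0,1]$. The first instruction is $q=0$, $\xi'=(1,r,2v-1)$. The other two, one for each branch of $\Lambda$, are
$$q=q'=1,\qquad\zeta'=\Lambda(\zeta),\qquad z=(1-\varkappa)\zeta'+\varkappa z'.$$
Taking $z=Z(\zeta)$ gives an infinite $0$-run on $(r,f_\alpha(r))$.

In an $\eta$-run with $\eta<1/2$, the first instruction is used at the first step and never again. The error on $\zeta$ after $j$ steps is $O(2^j\eta)$. Unrolling the relation for $z$ over $n$ steps gives
$$|2v-1-Z(r)|\le C\big(\varkappa^n+(2\varkappa)^n\eta\big).$$
Take $n=\lfloor\log_2(1/\eta)\rfloor$. $\blacksquare$

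### 5.2 A swimmer whose cost is nowhere monotone

**Theorem 5.2.** *There is an absolute constant $k_1$ with the following property. For every odd $k>k_1$, there are a polynomial swimmer of order $k$ and $\delta_0>0$ such that:*

1. *The strict local minima of $\Phi$ are dense in $(0,\delta_0)$. So $\Phi$ is monotone on no subinterval.*
2. *At no point of $(0,\delta_0)$ does $\Phi$ satisfy a Hölder condition of exponent larger than $k_1/k$. In particular, $\Phi$ is nowhere differentiable there.*
3. *Near $0$, the function $\Psi$ is the sum of its jumps, and it has a jump in every open interval.*

**Proof.** Take $k_1=k_0(3)$ and $\alpha=k_1/k$, and apply Theorem 2.3 to $f_\alpha$. Write $\phi(R)=\Phi(R^k)$. Then $\phi(R)=Rf_\alpha(R)$ on some interval $[0,R_1]$, and we set $\delta_0=R_1^k$.

Let $R_*=i2^{-n}$ be a dyadic point and let $0<|h|\le2^{-n-2}$. The terms of $Z$ with $j\ge n$ are nonnegative and vanish at $R_*$. One of them has $2^j|h|\in(1/4,1/2]$, and it is at least $c|h|^\alpha$ at $R_*+h$. The terms with $j<n$ change in total by at most $C2^{n(1-\alpha)}|h|$.

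Hence, on each compact subinterval of $(0,R_1)$, there is $c>0$ such that
$$\phi(R_*+h)-\phi(R_*)\ge c|h|^\alpha\qquad\text{for }R_*\in2^{-n}\mathbb Z,\quad|h|\le c2^{-n}.\tag{5.1}$$
This proves the first point. It also shows that $\phi$ oscillates by at least $c2^{-n\alpha}$ within distance $2^{1-n}$ of any point, which gives the second.

For small $l>0$ we have $\Psi(l)=R^k$ with $0<R<R_1$, and $\phi(R')>l\ge\phi(R)$ for every $R'>R$. By (5.1), such an $R$ lies in none of the intervals $[R_*-c2^{-n},R_*)$. So the set of these $R$ has no density point, and has measure zero.

An increasing function whose range has measure zero is the sum of its jumps. Since $\Psi$ is strictly increasing [9, Theorem 2.8], these jumps are dense. $\blacksquare$

**Remark 5.1.** By Theorem 2.1, the exponent in the second point is optimal up to the factor $k_1$.

**Remark 5.2.** The minimal time and the minimal action in time $T$ are $\Phi$ and $\Phi^2/(2T)$ [9, Theorem 2.6]. So the first two points also hold for these value functions. Geometrically, they describe a polynomial sub-Riemannian distance from the origin that is nowhere monotone and nowhere differentiable along a straight segment issuing from the origin.

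## A From Turing machines to programs

The encoding of stacks used below is that of [16].

**Proposition A.1.** *Every efficiently computable Hölder function $f:[0,1]\to(0,1]$ satisfies Hypothesis 1 for some $p$ and $\alpha$.*

**Proof.** Let $\alpha_0\le1$ be a Hölder exponent of $f$. Fix an integer $q>1/\alpha_0$ and a large integer $n_0$.

*The machine.* It has a finite control, finitely many binary stacks, and one real register $\zeta\in[0,1]$. To *read $n$ digits* of $r$, it sets $\zeta:=r$ and repeats the following $n$ times: choose $b\in\{0,1\}$ with $2\zeta-b\in[0,1]$, set $\zeta:=2\zeta-b$, and push $b$ on a stack.

For $n=n_0,n_0+1,\dots$, round $n$ has three steps:

1. Read $n$ digits of $r$ and of $v$, obtaining dyadic numbers $r_n$ and $v_n$.
2. Compute $f(r_n)$ within $2^{-n}$, simulating each tape by two stacks.
3. If the result is within $2^{-\lfloor n/q\rfloor}$ of $v_n$, clear the work stacks and go on. Otherwise stop, with no further move.

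Whatever digits are chosen, the rounds up to $n$ take $2^{o(n)}$ steps. The stacks have height at most $An$, for some constant $A$.

*The program.* Encode a stack $b_1\dots b_h$, with $b_1$ on top, by $\varsigma=\sum_i(2b_i+1)4^{-i}$. The tests "empty", "top is 0" and "top is 1" read
$$\varsigma=0,\qquad\varsigma\in[\tfrac14,\tfrac12],\qquad\varsigma\in[\tfrac34,1].$$
Pushing $b$ is the map $\varsigma\mapsto(\varsigma+2b+1)/4$, and popping $b$ is its inverse.

The state $\xi$ consists of an integer label for the control (initially $0$), the stack codes, and $\zeta$. With the bounds $0\le r,v,\varsigma,\varsigma',\zeta,\zeta'\le1$, each move of the machine is an instruction.

If $v=f(r)$ and $n_0$ is large, every comparison in step 3 succeeds. This gives the first point of Hypothesis 1.

*Approximate runs.* Consider an $\eta$-run with $\eta$ small. The labels of consecutive instructions match, since they are integers.

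An error made on a stack at height $h$ has been multiplied by $4^{h-h'}$ when the height is $h'$. So, as long as the run follows the finite control and the stacks of the machine, the error on each code during the rounds up to $n$ is at most $2^{o(n)}4^{An}\eta$.

Take $n=\lfloor c\log(1/\eta)\rfloor$, with $c>0$ small and independent of $\vartheta$. The errors are then less than $1/10$. The three test sets are at mutual distances at least $1/4$. By induction, every test is answered correctly, and the run follows the finite control and the stacks up to round $n$.

For small $\eta$, a run of length at least $\eta^{-\vartheta}$ is longer than these rounds. It has therefore passed the comparison of round $n$. Unrolling the updates of $\zeta$ gives
$$|r-r_n|,\ |v-v_n|\le2^{-n}+2^{o(n)}\eta\le2^{1-n}.$$
Hence $|v-f(r)|\le C2^{-n/q}\le C\eta^\alpha$, with $\alpha=c\log2/q$. $\blacksquare$
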